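# Sharp Limits on Population Risk Improvement with Regularized Weight Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering the weights of a trained model can lower its population risk, and Bu et al. (2019) proposed to enlarge this gain by penalizing the diameter of the codebook. We determine how far regularized clustering can go in their linear regression example. We normalize the excess risk of least squares to one, and take the worst case over all distributions of true weights whose Bayes risk is at most $b$. Diameter regularization then guarantees no improvement, however it is tuned and however small $b$ is. The best codebook with nearest-center rounding has risk of exact order $b^{16/25}(\ln\frac1b)^{19/50}$, which limits every possible regularizer of the centers. Penalizing the entropy of the clusters instead gives risk of exact order $b\,(\ln\ln\frac1b)^{1/4}/\ln\ln\ln\frac1b$. Thus deterministic scalar clustering, without knowledge of the weight distribution, comes almost but not quite within a constant factor of the Bayes risk.

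## 1. Introduction

Weight sharing stores a trained model by grouping its weights into clusters and keeping one value per cluster (Han et al., 2016; Choi et al., 2016). The stored model sometimes predicts better than the original. Bu et al. (2019) explained this through a tradeoff between a mutual information bound on the generalization error and the distortion of the empirical risk. In their linear regression experiment, the true weights lie near two values and $K$-means beats least squares. Their bound led them to add a diameter penalty to Hessian-weighted $K$-means.

This leaves open how much of the available improvement a clustering algorithm collects, and whether another regularizer would collect more. In linear regression both questions are precise. The trained weights are noisy copies of the true ones, so the available improvement is measured by a Bayes risk.

### 1.1 Contributions

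We find the worst-case excess risk of three classes of algorithms over all weight distributions with Bayes risk at most $b$. Least squares has risk $1$.

| Algorithm | Worst-case risk for small $b$ | Result |
|---|---|---|
| Diameter regularization, best $K$ and $\beta$ | $1$ | Theorem 1 |
| Nearest-center rounding, best codebook | $\asymp b^{16/25}(\ln\frac1b)^{19/50}$ | Theorem 2 |
| Entropy regularization, fixed multiplier | $\asymp b\,(\ln\ln\frac1b)^{1/4}/\ln\ln\ln\frac1b$ | Theorem 3 |

The second lower bound holds even if the codebook is chosen with knowledge of the true weights. Regularizing the centers therefore cannot avoid a polynomial loss. The third result shows that a penalty on the assignments removes almost all of this loss.

### 1.2 Related Works

The closest work is on denoising by lossy compression. Donoho (2002) showed that ideal compression at the noise level acts as posterior sampling and has twice the Bayes risk. Weissman & Ordentlich (2005) and Song et al. (2025) developed this idea further. These results concern block codes that approach the rate-distortion function, and do not apply to scalar clustering. Zhou & Jalali (2019) analyzed a quantized MAP denoiser for a known source in the small-noise limit. Zhu & Lafferty (2014) and Saha et al. (2022) studied minimax quantized estimation over Euclidean balls.

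The Bayes risk itself can be approached by empirical Bayes denoising (Jiang & Zhang, 2009) followed by fine quantization. Our question, like that of Bu et al., concerns the improvement produced by the compression step alone.

Entropy-regularized clustering is classical (Chou et al., 1989; Celeux & Govaert, 1992), and Choi et al. (2016) used it to reduce the coded size of networks. What is new here is the analysis of its risk. We know of no earlier comparison with the Bayes risk that is uniform over priors. Our proof uses a decomposition of the objective into divergences, as in Kearns et al. (1997), and a cell-splitting argument related to György et al. (2003). The distant, lightly used codewords behind our last lower bound are familiar from low-rate quantization (Marco & Neuhoff, 2006).

## 2. Preliminaries

**Notation:** We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail, so $\bar\Phi(z)\asymp\varphi(z)/(1+z)$ for $z\ge0$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and "small" or "large" refers to an absolute threshold. Entropy $H$ is in nats. "With high probability" means with probability tending to one as $d\to\infty$.

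### 2.1 Population Risk in Linear Regression

The training set $S$ consists of $n$ independent samples
$$Y_i=A_i^\top w^*+\xi_i,\qquad A_i\sim\mathcal N(0,I_d),\quad \xi_i\sim\mathcal N(0,\sigma^2),$$
with $A_i$ and $\xi_i$ independent. The population risk of $w$ is $\sigma^2+\|w-w^*\|^2$.

For the least squares solution $W$, the error $W-w^*$ is distributed as $\mathcal N(0,\sigma^2I_d)$ divided by an independent $\chi_{n-d+1}$ variable. Its variance per coordinate is $s^2=\sigma^2/(n-d-1)$. We measure a compressed model by its relative excess risk
$$\mathcal R(\hat W)\triangleq\frac{\|\hat W-w^*\|^2}{ds^2}.$$

Put $\theta_j=w_j^*/s$ and $x_j=W_j/s$. Let $d\to\infty$ and $n-d\to\infty$, and assume that the empirical law of the $\theta_j$ converges in quadratic Wasserstein distance to a law $\pi$ with finite variance. The empirical law of $(\theta_j,x_j)$ then converges in the same distance, in probability, to the law of $(\theta,X)$, where
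$$X=\theta+Z,\qquad \theta\sim\pi,\quad Z\sim\mathcal N(0,1)\text{ independent}.\tag{1}$$
In particular, $\mathcal R(W)\to1$. In our examples $\pi$ has finite support, and we take every $\theta_j$ in that support.

### 2.2 Review of Gaussian Estimation

Let $f$ be the density of $X$, and define
$$m(x)=\mathbb E[\theta|X=x],\quad v(x)=\mathrm{Var}(\theta|X=x),\quad B(t)=\mathbb E(m(t+Z)-t)^2.$$
It is standard that $f'/f=m-x$ and $m'=v$. Also, $m$ has at most linear growth, so $B$ is continuous. The Bayes risk is
$$\mathrm{mmse}(\pi)=\int fv=\int B\,d\pi.$$
When the $\theta_j$ are drawn independently from $\pi$, this is the smallest limiting expected risk of any function of $W$.

We use Le Cam's two-point inequality. For $q,q'\ge0$,
$$qB(t)+q'B(t')\ge\frac{(t-t')^2}{2}\int\min\{q\varphi(x-t),q'\varphi(x-t')\}\,dx.\tag{2}$$
It follows from $(m-t)^2+(m-t')^2\ge(t-t')^2/2$. When $q=q'=1$, the right side is $(t-t')^2\bar\Phi(|t-t'|/2)$.

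## 3. Diameter Regularization Can Miss the Entire Improvement

In this section, we consider the objective of Bu et al. (2019), which is minimized over centers $c_1,\dots,c_K$ and assignments $k(j)$:
$$\sum_{j=1}^d h_j(W_j-c_{k(j)})^2+\beta\max_{k,l}|c_k-c_l|^2.\tag{3}$$
Here $h_j=\frac1n\sum_iA_{ij}^2$ are the Hessian weights, and $\hat W_j=c_{k(j)}$. The choice $K=d$, $\beta=0$ returns $W$, so risk $1$ is always attainable. All proofs are in the appendices.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a finitely supported $\pi$ with $\mathrm{mmse}(\pi)\le\epsilon$ such that, with high probability, for all $K\ge1$ and $\beta\ge0$ simultaneously, every minimizer of (3) has $\mathcal R(\hat W)\ge1-\epsilon$.*

The true model in this example already has shared weights, and rounding $W$ to a fixed grid recovers it almost perfectly. Most weights are zero and a few are large. Any minimizer that represents the large weights adequately also fits the noise around zero.

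## 4. Limits of Regularizing the Centers

In this section, we replace the diameter in (3) by an arbitrary function of the centers. A minimizer still sends each weight to a nearest center, and so does any fixed point of the alternating algorithm of Bu et al. We therefore study the rounding $\hat W_{\mathcal C}$ of $W$ to an arbitrary nonempty finite codebook $\mathcal C\subset\mathbb R$. Define
$$\psi_{\rm near}(b)\triangleq b^{16/25}\Big(\ln\frac1b\Big)^{19/50}.$$

**Theorem 2.** *The following hold for all small $b>0$.*

*(a) There is a three-point $\pi$ with $\mathrm{mmse}(\pi)\le b$ such that $\inf_{\mathcal C}\mathcal R(\hat W_{\mathcal C})\gtrsim\psi_{\rm near}(b)$ with high probability.*

*(b) For every $\pi$ with $\mathrm{mmse}(\pi)\le b$, we have $\inf_{\mathcal C}\mathcal R(\hat W_{\mathcal C})\lesssim\psi_{\rm near}(b)$ with high probability.*

The example has ternary weights with a rare middle value. Without a center near that value, the rare weights are lost. With one, the center attracts too many of the common weights.

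**Remark 1.** The infimum allows codebooks of any size that depend on both $S$ and $w^*$. It does not cover methods that retrain the centers after freezing the assignments.

## 5. Entropy Regularization Is Nearly Optimal

In this section, we penalize the entropy $H(\hat w)$ of the empirical distribution of the compressed weights:
$$\hat W\in\arg\min_{\hat w\in\mathbb R^d}\ \frac{\|W-\hat w\|^2}{2ds^2}+H(\hat w).\tag{4}$$
The optimal clusters are consecutive in sorted order and the objective is additive over clusters. Dynamic programming therefore solves (4) in $O(d^2)$ operations. Neither $K$ nor $\pi$ is an input.

### 5.1 The Limiting Quantizer

For a discrete random variable $Q$ jointly distributed with $X$, let
$$J(Q)=\tfrac12\mathbb E(X-Q)^2+H(Q).$$

**Lemma 1.** *Minimizers of $J$ exist and are functions of $X$. Suppose they all satisfy $\mathbb E(Q-\theta)^2\in[R_1,R_2]$, and fix $\eta>0$. With high probability, every minimizer of (4) has $\mathcal R(\hat W)\in[R_1-\eta,R_2+\eta]$.*

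Fix a minimizer $Q$ with centers $c$ and probabilities $p_c>0$, and put
$$u(x)=\max_c p_c\varphi(x-c),\qquad I_c=\{x:p_c\varphi(x-c)=u(x)\}.$$

**Lemma 2.** *The cells $I_c$ are intervals, $Q=c$ almost surely on $\{X\in I_c\}$, and $c=\mathbb E[X|X\in I_c]$. Distinct centers are at least $2$ apart. For $y\ge0$, either sign, and all $x$,*
$$\mathbb P(X\in I_c,\ \pm(X-c)\ge y)\le p_ce^{1-y^2/2},\tag{5}$$
$$\sum_cp_c\varphi(x-c)\lesssim u(x).\tag{6}$$

### 5.2 Comparison with the Bayes Risk

For the truncated loss, the quantizer is within an absolute constant of the Bayes risk.

**Lemma 3.** *For every $\pi$,*
$$\sum_cp_c\,\mathbb P(c+Z\notin I_c)\lesssim\mathrm{mmse}(\pi),\qquad \mathbb E\min\{(Q-\theta)^2,1\}\lesssim\mathrm{mmse}(\pi).$$

Rare large errors cost slightly more. Define
$$\psi_{\rm ent}(b)\triangleq b\,\frac{(\ln\ln\frac1b)^{1/4}}{\ln\ln\ln\frac1b}.$$

**Theorem 3.** *Let $\hat W$ be any minimizer of (4). The following hold for all small $b>0$.*

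*(a) For every $\pi$ with $\mathrm{mmse}(\pi)\le b$, we have $\mathcal R(\hat W)\lesssim\psi_{\rm ent}(b)$ with high probability.*

*(b) There is a three-point $\pi$ with $\mathrm{mmse}(\pi)\le b$ such that $\mathcal R(\hat W)\gtrsim\psi_{\rm ent}(b)$ with high probability.*

The extra factor comes from one kind of error. The quantizer may place a center far out in the noise tail of a light cluster, and that center then captures noise from a distant heavy atom. The proof shows that all other errors cost $O(b)$.

**Remark 2.** Lemma 1 uses only the convergence to (1). Hence $\sigma^2$ in (4) may be replaced by the usual residual estimate.

## 6. Conclusion

We have determined the worst-case order of the population risk for three forms of weight clustering. The diameter penalty can lose the whole available improvement, and every regularizer of the centers can lose a polynomial factor. The entropy penalty loses only an iterated logarithm. Our results concern isotropic linear regression in the large-dimension limit, with unoptimized constants. Correlated designs and neural networks remain open.

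## Appendix A. Proof of Theorem 1

Throughout the appendices, weights and centers are in units of $s$. For finitely supported $\pi$, the fraction of indices with $\theta_j$ equal to a given atom and $x_j$ in an interval converges in probability, uniformly over intervals. Also, all $h_j$ lie in $[1/2,2]$ with high probability.

Choose $T\ge1$ and $\delta\in(0,1)$ with
$$\mathbb E[(|Z|-\delta)_+^2;\,|Z|\le T]>1-\epsilon/2.$$
Put $\kappa=\delta^3\varphi(T+1)/300$ and fix an integer $M\ge100/\kappa+6$. Let $\pi$ put mass $q=\kappa/D^2$ on each $iD$ with $1\le|i|\le M$, and the rest on $0$. We take $D$ large in terms of all the preceding parameters. Rounding to $D\mathbb Z$ shows that $\mathrm{mmse}(\pi)\le4\mathbb E[Z^2;|Z|>D/2]\le\epsilon$.

Consider a minimizer of (3) with $\mathcal R\le1$. Call a nonzero atom *served* if a center lies within $D/4$ of it. An unserved atom adds at least $\kappa/32$ to $\mathcal R$, so at most $32/\kappa$ atoms are unserved. Hence some negative atom is served, as are three consecutive atoms $(i-1)D,iD,(i+1)D$ with $i\ge4$.

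Remove one center serving $iD$. The affected points lie in $[(i-\frac54)D,(i+\frac54)D]$, and each is within $5D/4$ of a remaining center. This interval has probability at most $3q+\bar\Phi(D)<4q$, so it contains at most $5qd$ points. The objective increases by at most $2\cdot5qd\,(5D/4)^2<16\kappa d$.

Suppose some $y\in[-T,T]$ is farther than $\delta$ from every center, and put the removed center at $y$. At least $d\delta\varphi(T+1)/4$ points lie within $\delta/4$ of $y$. The squared error of each falls by at least $\delta^2/2$, so the objective falls by at least $d\delta^3\varphi(T+1)/16>18\kappa d$. The extreme centers have not moved, so the diameter is unchanged. This contradicts optimality.

Thus every $x_j\in[-T,T]$ is moved by at most $\delta$. The zero weights alone give $\mathcal R\ge(1-2Mq)(1-\epsilon/2)-o(1)\ge1-\epsilon$. ∎

## Appendix B. Proof of Theorem 2

**Part (a).** For large $\mu$, put mass $\epsilon=\bar\Phi(\mu/2)$ on $0$ and mass $(1-\epsilon)/2$ on each of $\pm\mu$. Let $t=5\mu/8+(\ln\mu)/\mu$. The estimator $\mu\,\mathrm{sign}(x)\mathbf 1\{|x|>\mu-t\}$ gives
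$$\mathrm{mmse}(\pi)\lesssim\mu^2\bar\Phi(t)+\epsilon\mu^2\bar\Phi(\mu-t)\asymp\mu^{3/8}e^{-25\mu^2/128}.$$
Choose $\mu$ so that this bound, including its constant, equals $b$. Then $\psi_{\rm near}(b)\asymp\mu e^{-\mu^2/8}\asymp\epsilon\mu^2$.

If no center lies in $(-\mu/2,\mu/2)$, the zero weights give $\mathcal R\ge\epsilon\mu^2/4-o(1)$. Otherwise, by symmetry, assume that a center lies in $[0,\mu/2)$. Let $\mu-a$ be the largest center not exceeding $\mu-2/\mu$, so $2/\mu\le a\le\mu$. Every $x<\mu-a/2-1/\mu$ is rounded to at most $\mu-a$. Hence, uniformly over codebooks,
$$\mathcal R\ge\tfrac14a^2\bar\Phi(a/2+1/\mu)-o(1).$$
For $a\le2$ the main term is $\gtrsim\mu^{-2}$. For $2\le a\le\mu$ it is $\asymp ae^{-a^2/8}\ge\mu e^{-\mu^2/8}$. This proves (a).

**Part (b).** Let $L=\ln(1/b)$ and $G=\{B\le b^{1/4}\}$, so $\pi(G^c)\le b^{3/4}$. By (2), two points of $G$ are at distance at most $1$ or at least $\sqrt L$. Thus $G$ splits into groups $G_j$ of diameter at most $1$, separated by $\sqrt L$. We ignore groups of mass zero.

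Put $q_j=\pi(G_j)$ and $b_j=\int_{G_j}B\,d\pi$, and choose $a_j\in G_j$ with $q_jB(a_j)\le b_j$. By (2),
$$\int_{G_j}(\theta-a_j)^2d\pi\lesssim b_j.\tag{7}$$
Call two groups *close* if $\mu_{jk}=|a_j-a_k|<4\sqrt L$. Each group is close to at most eight others. For a close pair with $q_j\ge q_k$, let
$$e_{jk}=e_{kj}=\min\{q_k,\ q_j\bar\Phi(\mu_{jk}/2)\}.$$

*The codebook.* Process the groups in order of decreasing mass. Keep $a_k$ unless an already kept, close $a_j$ has $q_k\le q_j\bar\Phi(\mu_{jk}/2)$. Then add a maximal set of points at distance at least $4\sqrt L$ from each other and from the kept points. Rounding $X$ to this codebook estimates $\theta$ with error at most $4\sqrt L+2|Z|$.

The set $G^c$ therefore costs $O(Lb^{3/4})$, and a discarded group costs $O(Lq_k)=O(Le_{jk})$. In a kept group, the points with $|\theta-a_k|>L^{-1/2}$ cost $O(L^2b_k)$ by (7). The other points cost $O(b_k)$ when rounded to $a_k$. Leaving the cell on a side where the next center is at distance $\mu\in[\sqrt L,8\sqrt L]$ costs $O(Lq_k\bar\Phi(\mu/2))$. This is $O(Lq_kb^2)$ if $\mu\ge4\sqrt L$. Otherwise the next center is a kept, close $a_j$, and the selection rule gives $q_k\bar\Phi(\mu/2)\le e_{jk}$. The risk is thus
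$$\lesssim Lb^{3/4}+L\sum_{\text{close pairs}}e_{jk}.\tag{8}$$

*One pair.* For $q_j\ge q_k$, write $e_{jk}/q_j=\alpha=\bar\Phi(z)$, so $z\ge\mu_{jk}/2\ge\sqrt L/2$. Pairs with $z>2\sqrt L$ contribute $O(Lb^2)$ in total. For the others, (2) gives
$$b_j+b_k\ge\frac L2q_j\min_t\{\bar\Phi(t)+\alpha\bar\Phi(\mu_{jk}-t)\}.$$
Replacing $\mu_{jk}$ by $2z$ can only lower the minimum, which is then attained at
$$t=z+\frac{\ln(1/\alpha)}{2z}=\frac{5z}4+\frac{\ln z+O(1)}{2z}.$$
At this point $\bar\Phi(t)\asymp\alpha^{25/16}z^{-1/16}$. Hence $b_j+b_k\gtrsim L^{31/32}q_j\alpha^{25/16}$, that is,
$$Le_{jk}\lesssim L^{19/50}q_j^{9/25}(b_j+b_k)^{16/25}.$$
Hölder's inequality bounds (8) by $O(\psi_{\rm near}(b))$. By dominated convergence, a large finite part of the codebook obeys the same bound. The convergence to (1) transfers it to $\mathcal R$. ∎

## Appendix C. Proofs of Lemmas 1 and 2

For distinct points $a_i$ and positive weights with $\sum_iq_i\le1$, let
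$$F(a,q)=\mathbb E\min_i\{(X-a_i)^2/2-\ln q_i\}.$$
By Gibbs' inequality, the quantizer that selects the minimizing index has $J\le F(a,q)$. Conversely, any $Q$ with values $c$ and probabilities $p_c$ has $J(Q)\ge F(c,p)$. When $J(Q)$ is finite, equality requires that $Q$ select the minimizing index almost surely. Thus
$$J^*\triangleq\inf J=\inf F,\tag{9}$$
and minimizers of $J$ have the cells $I_c$. These are intervals, since they compare affine functions of $x$. By monotone convergence, finite families suffice in (9).

**Lemma 1.** Take a deterministic sequence of arrays $(\theta_j,x_j)$ converging to (1) in quadratic Wasserstein distance. Testing with finite families shows that the optimal values of (4) have limit superior at most $J^*$. The empirical laws of $(\theta_j,x_j,\hat W_j/s)$ are therefore tight. Let $(\theta,X,Q)$ be a subsequential weak limit.

Both terms of $J$ are weakly lower semicontinuous. For the entropy, this follows by taking the supremum over finite interval partitions whose endpoints are not atoms of the limit. This supremum is infinite for a law that is not discrete. Hence $Q$ minimizes $J$ and both terms converge. Convergence of the distortion gives uniform square integrability, so $\mathcal R\to\mathbb E(Q-\theta)^2$ along the subsequence.

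It follows that every array sufficiently close to (1) satisfies the stated bounds. The random array is that close with high probability. ∎

**Lemma 2.** Centers are centroids, since otherwise the distortion could be lowered without raising the entropy. Now split a set of mass $p$ into fractions $q$ and $1-q$ whose centroids are $h$ apart. This lowers the first term of $J$ by $pq(1-q)h^2/2$ and raises the entropy of the partition by $pH_2(q)$. The binary entropy satisfies
$$2q(1-q)\le H_2(q)\le q\ln(e/q).$$
Merging two cells cannot improve $J$, so $h\ge2$. Splitting off the tail in (5) cannot improve $J$ either. For that split $(1-q)h\ge y$, so $y^2/2\le\ln(e/q)$, which is (5).

Let $x\in I_c$, and let $c_1<c_2<\cdots$ be the centers to the right of $c$. Since $c_i\in I_{c_i}$,
$$\frac{p_{c_{i+1}}\varphi(x-c_{i+1})}{p_{c_i}\varphi(x-c_i)}\le e^{-(c_{i+1}-c_i)(c_i-x)}\le e^{-4(i-1)}.$$
The same holds on the left, and (6) follows. ∎

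## Appendix D. Proof of Lemma 3

Here we write $b=\mathrm{mmse}(\pi)$. Let $\Gamma_c$ be the KL divergence of the law of $X$ given $X\in I_c$ from $\mathcal N(c,1)$. We first show that
$$\sum_cp_c\Gamma_c=\int f\ln\frac fu\lesssim b.\tag{10}$$

Choose a minimizer of $B$ in each interval $[k,k+1]$, $k\in\mathbb Z$. Whenever two consecutive choices are less than $1/2$ apart, keep only one, with the smaller value of $B$. Such pairs are disjoint, and the remaining points are $1/2$-separated. Each $\theta$ has a remaining point $a(\theta)$ with $|\theta-a(\theta)|\le3/2$ and $B(a(\theta))\le B(\theta)$. By (2), $(\theta-a(\theta))^2\lesssim B(\theta)$.

Let $\nu$ be the law of $a(\theta)$ and $g=\nu*\varphi$. By convexity of the divergence, and by using $m$ as an estimator under $\nu$,
$$\mathrm{KL}(f\|g)\le\tfrac12\mathbb E(\theta-a(\theta))^2\lesssim b,\qquad \mathrm{mmse}(\nu)\le b.$$

A law on a $1/2$-separated set, with variance $V$ and largest atom $P$, satisfies $1/P-1\lesssim V$. Indeed, Chebyshev's inequality gives both $1-P\le16V$ and $1/P\le2+8\sqrt{2V}$. Apply this to the posterior under $\nu$. Its largest atom is $u_\nu/g$, where $u_\nu(x)=\max_a\nu(a)\varphi(x-a)$. We get $\int g^2/u_\nu\le1+O(b)$. By (9) and the Donsker–Varadhan inequality,
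$$\int f\ln\frac fu\le\int f\ln\frac f{u_\nu}\le2\,\mathrm{KL}(f\|g)+\ln\int\frac{g^2}{u_\nu}\lesssim b.$$
This is (10). The first claim follows from $\Gamma_c\ge-\ln\mathbb P(c+Z\in I_c)\ge\mathbb P(c+Z\notin I_c)$.

For the second claim it suffices to bound $\mathbb E\min\{(m(X)-Q)^2,1\}$. Cells for which $\Gamma_c$ exceeds a small constant have total mass $O(b)$. Any other cell contains $[c-3,c+3]$. The function
$$r(x)=\sqrt{\frac{f(x)}{p_c\varphi(x-c)}}$$
satisfies $2r'/r=m-c$, so it is log-convex and hence convex. Comparing Hellinger distance with divergence gives $\int_{c-3}^{c+3}(r-1)^2\lesssim\Gamma_c$.

On $[-1,1]$, the absolute values of a convex function and its derivative are bounded by a constant times its $L^2[-3,3]$ norm (Evans & Gariepy, 1992, §6.3). Applied to $r-1$, this gives $r\ge1/2$ and $(m-c)^2\lesssim\Gamma_c$ on $[c-1,c+1]$. In particular, $\mathbb P(|X-c|\le1)\gtrsim p_c$.

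For $0\le\chi\le1$, we have $\mathbb E_P\chi\le2\mathbb E_{P'}\chi+2\int(\sqrt{dP}-\sqrt{dP'})^2$. Take $\chi=\min\{(m-c)^2,1\}$ and $P'=\mathcal N(t,1)$. Then, for every $t$,
$$\mathbb E[\chi(X)|X\in I_c]\lesssim B(t)+(t-c)^2+\Gamma_c.$$
Averaging $t$ over the law of $\theta$ given $|X-c|\le1$ yields
$$\mathbb E[\chi(X);X\in I_c]\lesssim\mathbb E[B(\theta)+(\theta-m(X))^2;\,|X-c|\le1]+p_c\Gamma_c.$$
The sum over these cells is $O(b)$. ∎

## Appendix E. Proof of Theorem 3(a)

Put $\Delta=X-Q$, $L=\ln(1/b)$, and $f_{\mathcal A}(x)=\int_{\mathcal A}\varphi(x-\theta)\,d\pi$. Let $\ell(\theta)$ and $\ell_c$ be the conditional means of $\min\{(Q-\theta)^2,1\}$ given $\theta$ and given $Q=c$, respectively. By Lemma 3,
$$\int\ell\,d\pi=\sum_cp_c\ell_c\lesssim b.$$
A weight $\theta$ is *settled at $x$* if $4\ell(\theta)(1+|x-\theta|)^2\le1$. A center $c$ is *settled at $x$* if $4\ell_c(1+|x-c|)^2\le1$. When no point is named, we mean $x=X$.

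### E.1 Four estimates

**Unsettled events.** Bound the indicator that $\theta$ is unsettled by $4\ell(\theta)(1+|Z|)^2$. Do the same for $Q$, using (5). This gives
$$\mathbb E[e^{Z^2/4};\theta\text{ unsettled}]+\mathbb E[e^{\Delta^2/4};Q\text{ unsettled}]\lesssim b.\tag{11}$$

**Settled weights.** If $\ell(\theta)\le1/4$, there is a center $c(\theta)$ within $\sqrt{\ell(\theta)}$ of $\theta$. All other centers are more than $1$ away, so $\mathbb P(Q\ne c(\theta)|\theta)\le\ell(\theta)$. Hence $\pi\{\ell\le\frac14,\ c(\theta)=c\}\le2p_c$, and
$$\int_{\ell\le1/4,\ c(\theta)=c}e^{-|x-\theta|\sqrt{\ell(\theta)}}\varphi(x-\theta)\,d\pi\lesssim p_c\varphi(x-c).\tag{12}$$
By (6), the weights settled at $x$ contribute $O(u(x))$ to $f(x)$.

**Settled centers.** Suppose that $x\in I_c$, that $c$ is settled at $x$, and that $\mathcal A\subset\{|\theta-c|\ge2\}$ has $f_{\mathcal A}(x)\lesssim u(x)$. Then
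$$\int_{\mathcal A}(\theta-c)^2\varphi(x-\theta)\,d\pi\lesssim f(x)v(x).\tag{13}$$
To see this, let $\mathcal B=\{\theta':|\theta'-c|\le1/(1+|x-c|)\}$. Markov's inequality gives $\pi(\mathcal B)\ge3p_c/4$, so $f_{\mathcal B}(x)\gtrsim u(x)$. For $\theta\in\mathcal A$ and $\theta'\in\mathcal B$,
$$(\theta-c)^2\le8(\theta-m(x))^2+8(\theta'-m(x))^2.$$
Integrate over $\theta$, and average $\theta'$ over the posterior restricted to $\mathcal B$. The result is at most $8(1+f_{\mathcal A}/f_{\mathcal B})fv$, which proves (13).

**Long moves with small noise.** For a large constant $T_0$,
$$\mathbb E[\Delta^2;\ |\Delta|\ge T_0,\ Z^2\le|\Delta|]\lesssim b.\tag{14}$$
By (11) and symmetry, it suffices to consider $x\in I_c$ with $y=x-c\ge T_0$ and $c$ settled at $x$. Put $\mathcal A=\{|\theta-x|\le\sqrt y\}$, $\delta=y^{-1/2}$ and $x'=x-2\delta$. On $[x',x]$ the function $f_{\mathcal A}$ varies by a bounded factor. By (5),
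$$\delta f_{\mathcal A}(x')\lesssim u(x-\delta)\le e^{-\sqrt y/2}u(x').$$
Thus $f_{\mathcal A}(x')\lesssim u(x')$. Since $c$ is also settled at $x'$, (13) gives $y^2f_{\mathcal A}(x)\lesssim f(x')v(x')$. Now $x'\in I_c$ and $dx'/dx\ge1$, so integrating and summing over cells proves (14).

### E.2 Reduction to critical boundaries

Fix a large constant $T\ge2T_0$. The constants in (11)–(14) do not depend on $T$. Errors with $|Q-\theta|\le2T$ cost $O(b)$ by Lemma 3. For the other errors, $\max\{|Z|,|\Delta|\}>T$ and $(Q-\theta)^2\le4\max\{Z^2,\Delta^2\}$. There are three cases.

1. *Both $\theta$ and $Q$ are settled.* The cost is $O(b)$ by (6), (12) and (13).
2. *$\theta$ is unsettled.* By (11) we may assume $\Delta^2>4e^{Z^2/4}$. Then $|\Delta|>T$ and $Z^2\le8\ln|\Delta|\le|\Delta|$, so (14) applies.
3. *$\theta$ is settled and $Q$ is not.* By (11) we may likewise assume $|Z|>T$ and $\Delta^2\le8\ln|Z|$. Also $Q\ne c(\theta)$.

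By (12), the remaining cost of case 3 is at most a constant times
$$\sum_cp_c\int_{x\notin I_c}(x-c)^2\varphi(x-c)\,\mathbf 1\{(x-Q(x))^2\le8\ln(1+|x-c|)\}\,dx.$$
We treat the part to the right of each cell, since the left is symmetric. Let $t$ be the right endpoint of $I_c$ and $c'$ the next center. Put $\tau=t-c$ and $\tau'=c'-t$. This part is always $O((1+\tau)u(t))$.

If $\tau\le T$, it is $O(p_c\bar\Phi(\tau))$. If $\tau>T$ and $\tau'>4\sqrt{\ln\tau}$, the indicator vanishes on $[t,t+1]$, so it is again $O(p_c\bar\Phi(\tau))$. If $\tau>2\sqrt L$, it is $O(p_cb)$. By Lemma 3 these terms sum to $O(b)$.

Call the remaining boundaries *critical*. With $\rho=\sqrt{\ln\tau}$, they satisfy $T<\tau\le2\sqrt L$ and $\tau'\le4\rho$. It remains to show that
$$\sum_{t\text{ critical}}\tau u(t)\lesssim\psi_{\rm ent}(b).\tag{15}$$

### E.3 The critical boundaries

Write $I'=I_{c'}$ and $p'=p_{c'}$, so that $u(t)=p'\varphi(\tau')$. Define
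$$M_t=\tau^2\int_{|\theta-t|\le9\rho}\bar\Phi(\theta-t)\,d\pi,\qquad E_t=\int_{|\theta-t|\le9\rho}\ell\,d\pi,$$
$$U_t=\mathbb E[e^{Z^2/4};\ X\in I',\ \theta\text{ unsettled}].$$
By (11), $\sum_tU_t\lesssim b$. For $|\theta-t|\le9\rho$, the event $X\in[t-10\rho,t]$ has conditional probability $\gtrsim\bar\Phi(\theta-t)$. On it, $X\in I_c$, $\Delta\ge\tau/2$ and $Z^2\le\Delta$. So (14) gives $\sum_tM_t\lesssim b$.

We may therefore restrict (15) to boundaries with $M_t+U_t<\tau u(t)$. For these,
$$\mathbb P(X\in I',\ |Z|\ge4\rho,\ \theta\text{ unsettled})\le U_t\tau^{-4}\le p'\tau^{-3}.\tag{16}$$

**The mass of $I'$ is concentrated near $c'$.** The bound on $M_t$ gives
$$\pi([t-9\rho,\ c'+\rho/10])\le\frac{p'\varphi(\tau')}{\tau\,\bar\Phi(\tau'+\rho/10)}\lesssim p'\rho\,\tau^{-1+0.405}\lesssim p'\tau^{-1/2}.$$
Settled weights below $t-9\rho$ have $c(\theta)\le c$. Beyond $t$, the corresponding right sides of (12) decay at exponential rate at least $\tau$. By (6), these weights put mass $O(u(t)/\tau)$ in $I'$. Together with (16), this gives
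$$\mathbb P(X\in I',\ \theta\le c'+\rho/10)\lesssim p'\tau^{-1/2}.$$

For $\theta>c'+\rho/10$, the density $\varphi(x-\theta)$ grows at exponential rate at least $\rho/10$ on $[t,c']$. Hence
$$\mathbb E[(c'-X)_+;X\in I']\le10p'/\rho+O(\tau'p'\tau^{-1/2})\le11p'/\rho.$$
Since $c'$ is the centroid, $\mathbb E[|X-c'|;X\in I']\le22p'/\rho$. So the event $\mathcal E=\{X\in I',\ |X-c'|\le44/\rho\}$ has probability at least $p'/2$.

**Much of this mass comes from poorly estimated weights.** Put $\eta=(\ln\rho)/(8\rho)$, and recall that $u\le p'$ on $I'$. Settled weights contribute $O(p'/\rho)$ to $\mathbb P(\mathcal E)$. Unsettled weights with $|Z|\ge4\rho$ are covered by (16). By (6) and (12), weights with $|Z|<4\rho$ and $\ell\le\eta^2$ contribute $O(e^{4\rho\eta}p'/\rho)=O(p'/\sqrt\rho)$. As $T$ is large,
$$\mathbb P(\mathcal E,\ |Z|<4\rho,\ \ell(\theta)>\eta^2)\ge p'/4.$$

On this event $|\theta-t|\le9\rho$ and $\varphi(X-t)\asymp\varphi(\tau')$. For such $\theta$ and all $x$,
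$$\varphi(x-\theta)\varphi(x-t)\le e^{-(\theta-t)^2/4}\lesssim\sqrt{\rho\,\bar\Phi(\theta-t)}.$$
Integrating $x$ over a window of length $88/\rho$ gives
$$\tau u(t)\lesssim\frac\tau\rho\int_{|\theta-t|\le9\rho}\sqrt{\rho\,\bar\Phi(\theta-t)}\,\frac{\sqrt{\ell(\theta)}}\eta\,d\pi\lesssim\omega(\rho)(M_t+E_t),$$
where $\omega(\rho)=\sqrt\rho/\ln\rho$.

**Summation.** Let $\rho_*=\sqrt{\ln(2\sqrt L)}$. Then $\sum_t\omega(\rho)M_t\lesssim\omega(\rho_*)b$. Suppose that the windows defining $E_{t_1}$ and $E_{t_2}$ meet, where $t_1<t_2$. Then $\tau_2\le t_2-t_1\le9\rho_1+9\rho_2$. Hence $\rho_1\ge e^{\rho_2^2}/18$, and $\omega(\rho_1)\ge2\omega(\rho_2)$.

The values $\omega(\rho)$ of the windows containing any given $\theta$ therefore sum to at most $2\omega(\rho_*)$. So $\sum_t\omega(\rho)E_t\lesssim\omega(\rho_*)b$. Since $\omega(\rho_*)b\asymp\psi_{\rm ent}(b)$, this proves (15), and Lemma 1 completes the proof. ∎

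## Appendix F. Proof of Theorem 3(b)

For large $\rho$, define $a,\mu,\epsilon>0$ by
$$\cosh(a\rho)=\frac{\rho}{\varphi(0)},\qquad \mu=\frac{a}{\sqrt\rho}e^{\rho^2},\qquad \epsilon=e^{\rho^2}\varphi(\mu-2\rho).$$
Thus $a\sim(\ln\rho)/\rho$. Let $\pi$ have *light* atoms $\pm a$ of mass $\epsilon/2$ each, and a *heavy* atom $\mu$ of mass $1-\epsilon$. For $x\ge1$, the light atoms contribute $\epsilon G(x)$ to $\mathbb P(X>x)$, where
$$G(x)=\frac{\varphi(x)\cosh(ax)}x\big(1+O(x^{-2}+a^2)\big).$$

The estimator $\mu\mathbf 1\{X>2\rho-1/\rho\}$ gives
$$\mathrm{mmse}(\pi)\lesssim\epsilon a^2+\epsilon\mu^2\rho e^{-2\rho^2}+\mu^2\bar\Phi(\mu-2\rho+1/\rho)\lesssim\epsilon a^2.$$
Choose $\rho$ so that the last bound, including its constant, equals $b$. Then $\ln\ln(1/b)\sim2\rho^2$, and
$$\psi_{\rm ent}(b)\asymp\epsilon a/\sqrt\rho=\mu\epsilon e^{-\rho^2}.$$

Let $Q$ be any minimizer of $J$, with $\ell$ as in Appendix E. Lemma 3 gives $\ell(\pm a)\lesssim a^2$ and $\ell(\mu)\lesssim\epsilon$. So a center $c_0=O(a)$ receives all but an $O(a^2)$ fraction of the light mass. Another center $c_*=\mu+O(\sqrt\epsilon)$ has mass $1-O(\epsilon)$.

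**The heavy cell.** Let $t_*>0$ be the left endpoint of $I_{c_*}$. Then $\varphi(\mu-t_*)\asymp u(t_*)\lesssim\epsilon$, which gives $t_*\le2\rho+O(\rho^2/\mu)$. In turn, $u(t_*)\ge p_{c_0}\varphi(t_*-c_0)\ge\epsilon e^{-3\rho^2}$. Hence
$$t_*=2\rho+O(\rho^2/\mu).$$
The mass that the heavy atom puts to the left of $t_*$ is
$$\asymp u(t_*)/\mu\lesssim\epsilon e^{-0.9\rho^2}.\tag{17}$$
All of it is estimated with error at least $\mu/2$, so $\mathbb E(Q-\theta)^2\gtrsim\mu u(t_*)$. It suffices to show that $u(t_*)\gtrsim\epsilon e^{-\rho^2}$.

**The central cell.** Let $I_{c_0}$ have endpoints $-t_-$ and $t_0$. Both $t_-$ and $t_0$ tend to infinity with $\rho$. Suppose one of them, say $t$, is at most $\rho$. By (17), the adjacent cell has mass $O(\epsilon G(t))$. Equating the two expressions for $u$ at this boundary gives $\varphi(t)e^{-O(at)}\lesssim G(t)$, so $t\lesssim e^{O(at)}$. This forces $at\ge3$.

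Since also $a\rho\ge3$, we have $t_-,t_0\ge3/a$ in all cases. With (17), it follows that
$$c_0=O(\rho^{-9}),\qquad p_{c_0}=\epsilon(1+O(\rho^{-9})).$$
If $t_0>1.2\rho$, then (5) gives $G(1.1\rho)-G(1.2\rho)\lesssim\varphi(1.1\rho)$. This is false, because $\cosh(1.1a\rho)/\rho\asymp\rho^{0.1}$. Thus $3/a\le t_0\le1.2\rho$.

**The next cell.** Consider any cell of length at least $1$ whose left endpoint $t$ lies in $[t_0,t_0+1]$. It lies to the left of $t_*$. The light density decays on it at exponential rate at least $t-a$, and the mass (17) is at most $e^{-0.1\rho^2}\epsilon G(t)$. So the cell has mass $\epsilon G(t)(1+O(a^2))$ and center $t+O(1/t)$.

The cell following $I_{c_0}$, with center $c_1$, has length at least $1$. Otherwise the cell after it would start at some $t<t_0+1$ and have center at least $c_1+2>t+1$, contradicting the previous paragraph. The equation $p_{c_0}\varphi(t_0-c_0)=p_{c_1}\varphi(t_0-c_1)$ therefore reads
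$$\frac{\cosh(at_0)}{t_0}=\frac{1+O(a^2)}{\varphi(0)}.$$
The function $\ln(\cosh(at)/t)$ has derivative at least $a/2$ on $[3/a,\infty)$. By the definition of $a$, we get $t_0=\rho+O(a)$. Finally, since $t_0\le c_1\le t_*$,
$$u(t_*)\ge p_{c_1}\varphi(t_*-c_1)\gtrsim\epsilon\varphi(t_0)\varphi(t_*-t_0)\asymp\epsilon e^{-t_*^2/4-(t_0-t_*/2)^2}\asymp\epsilon e^{-\rho^2}.$$
This holds for every minimizer $Q$, so Lemma 1 completes the proof. ∎
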